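\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Sum Capacity of Four Classes of Layered Erasure One-Sided Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of a theorem of Aggarwal, Sankar, Calderbank and Poor on layered erasure one-sided interference channels with stationary ergodic fading known only to the receivers. The theorem gives an outer bound and shows that its sum rate is attained in the weak, strong and ergodic very strong classes, and in a sub-class of mixed interference. One entropy inequality yields the outer bound, one random code yields an inner bound of the same shape, and two choices of a parameter settle all four classes. For fading that is i.i.d.\ in time, the method also gives a short proof of the capacity region found by Zhu and Guo.
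\end{abstract}

\section{Introduction}

Few exact capacity results are available for fading interference channels (IFCs) whose transmitters know only the fading statistics. One tractable setting is the layered erasure model \cite{TY}, a fading version of the deterministic model of \cite{ADT}, in which each link delivers a random number of the leading input bits.

Aggarwal, Sankar, Calderbank and Poor \cite{ASCP} introduced the one-sided IFC of this type. Their main result is an outer bound, together with its tightness in sum rate for four classes of fading laws \cite[Theorems 2--7 and 9]{ASCP}. For the converse they refer to the steps of El Gamal and Costa \cite{EC}. For achievability they first treat a multiple-access channel. They then give five coding arguments, omit a sixth as similar, and prove a lemma that simplifies the rate in the mixed case.

Zhu and Guo \cite{ZG1,ZG2} later found the whole capacity region, assuming that the fading is i.i.d.\ in time and that the direct link of the interfered user fades independently of the other links. In that setting their theorem gives a second proof of the results of \cite{ASCP}. Its converse uses a Marton-type expansion and a level-by-level calculation of conditional entropies. Its achievability part, as described in \cite{ZG1}, sorts the levels and works through the vertices of a polygon. The last vertex has three cases, one of which splits the interfered user into two virtual users. Zhu \cite{Zhu} extended the converse method to two-sided channels.

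In this paper, we prove the main result of \cite{ASCP} for stationary ergodic fading with a single coding argument. We describe all the rates that one code supports, instead of designing a code for each corner point. A count of received bits shows that these rates fill a pentagon whose sides are parallel to those of the outer bound. Tightness then follows by substitution: one parameter value serves the strong and ergodic very strong classes, and another serves the weak and mixed classes. No multiple-access theorem, successive cancellation or single-letterization is needed. Beyond basic properties of entropy, this proof uses only Fano's inequality and the ergodic theorem.

The contribution is the short route, and its ingredients are known. The split into private and common messages is due to Han and Kobayashi \cite{HK}. Placing the two messages on different levels appears in \cite[Example 4]{ASCP} and is developed in \cite{ZG1,ZG2}, the closest earlier work. That a receiver need not identify the interfering common message is familiar from \cite{CMGE}. Our proof of the outer bound specializes the argument of \cite{EC}, with an estimate that also appears in \cite[Lemma 2]{Zhu}. Everything we need from these papers is proved below.

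Section \ref{sec:model} fixes the notation and Section \ref{sec:code} analyzes the code. Section \ref{sec:ifc} completes the proof of the result of \cite{ASCP}, stated here as Theorems \ref{th:outer}--\ref{th:mixed}. Section \ref{sec:iid}, on which that proof does not depend, derives the region of Zhu and Guo for i.i.d.\ fading. Section \ref{sec:end} contains closing comments.

\section{Channel Model and Preliminaries}\label{sec:model}

For $x\in\mathbb{F}_2^q$ and $0\le m\le q$, let
\[
x^{[m]}=(0,\ldots,0,x_1,\ldots,x_m)\in\mathbb{F}_2^q .
\]
We call $x_n$ level $n$ of $x$. In each time slot, user $k$ sends $X_k\in\mathbb{F}_2^q$ and the receivers observe
\begin{equation}
Y_1=X_1^{[N_{11}]},\qquad Y_2=X_1^{[N_{21}]}\oplus X_2^{[N_{22}]} .
\end{equation}
The states $(N_{11},N_{21},N_{22})\in\{0,\ldots,q\}^3$ form a stationary ergodic process, and the three components may be dependent. The two messages are uniform and are independent of each other and of the states. The transmitters know only the law of the states. Each receiver knows at least the states of its incoming links. The capacity region is the closure of the set of rate pairs attainable with average error probability tending to zero. All rates are nonnegative and measured in bits per slot.

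Write $x^+=\max(x,0)$ and $N_0=(N_{21}-N_{22})^+$. At receiver 2, level $n$ of user 1 arrives alone if $n\le N_0$. It \emph{collides} with one bit of user 2 if $N_0<n\le N_{21}$. Define $a,b,c\in[0,1]^q$ by
\begin{gather*}
a_n=\Pr[N_{11}\ge n],\qquad b_n=\Pr[N_{21}\ge n],\\
c_n=\Pr[N_0\ge n].
\end{gather*}
The entries of these vectors sum to $\E[N_{11}]$, $\E[N_{21}]$ and $\E[N_0]$, respectively. Level $n$ collides with probability $b_n-c_n$. Finally, put
\begin{align*}
M&=\E[\max(N_{21},N_{22})]=\E[N_{22}]+\E[N_0],\\
D&=\E[(N_{11}-N_{21})^+].
\end{align*}
Adding the two maxima gives the expression used in \cite{ASCP}:
\begin{equation}\label{eq:MD}
M+D=\E[\max(N_{11},N_{22},N_{21},N_{11}+N_{22}-N_{21})].
\end{equation}

\section{Layered Random Code: Achievable Rates}\label{sec:code}

The parameter $\theta_n$ below is the fraction of time during which receiver 2 treats level $n$ of user 1 as an erasure. Section \ref{sec:ifc} uses only the values $0$ and $1$.

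\begin{lemma}\label{lem:inner}
For every $\theta\in[0,1]^q$, the capacity region contains all rate pairs with
\begin{subequations}\label{eq:inner}
\begin{align}
R_1&\le \E[N_{11}],\\
R_2&\le r(\theta):=\E[N_{22}]-\theta\cdot(b-c),\\
R_1+R_2&\le s(\theta):=M+\theta\cdot(a-b).
\end{align}
\end{subequations}
\end{lemma}

\begin{IEEEproof}
Give user 1 a private message of rate $R_p=\theta\cdot a$ and a common message of rate $R_c=(R_1-\theta\cdot a)^+$, so that $R_p+R_c\ge R_1$. Fix $\delta>0$ and a block length $T$. Level $n$ of user 1 carries private bits in the slots $t\le\theta_nT$, and common bits in the other slots. Draw three codebooks of independent fair bits: one for the private bits, one for the common bits, and one for all $qT$ bits of user 2. They have $\lceil 2^{T(R-\delta)}\rceil$ words, with $R=R_p,R_c,R_2$, respectively.

Receiver 1 picks a private word and a common word that agree with what it receives. Receiver 2 discards every output bit to which a private bit contributes. It picks a common word and a word of user 2 that together reproduce the remaining output bits, and it reports the word of user 2.

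The transmitted words pass these tests. An error therefore requires that a false candidate of one of the following four kinds also passes. Here $L$ is the number of tested output bits to which a false word of the candidate contributes.
\begin{center}
\small
\begin{tabular}{clll}
\hline
Rx & false words & rate & $\rho=\lim L/T$\\
\hline
1 & private & $R_p$ & $\theta\cdot a$\\
1 & common & $R_c$ & $\E[N_{11}]-\theta\cdot a$\\
2 & user 2 only & $R_2$ & $r(\theta)$\\
2 & user 2, common & $R_2+R_c$ & $M-\theta\cdot b$\\
\hline
\end{tabular}
\end{center}
In the first two rows, $L$ counts the private or common bits that reach receiver 1. In the third, it is $\sum_tN_{22}(t)$ minus the number of private bits that collide. In the fourth, it is $\sum_t\max(N_{21}(t),N_{22}(t))$ minus the number of private bits that reach receiver 2. The ergodic theorem gives the limits shown.

By (\ref{eq:inner}), the rate in each row is at most $\rho$. (In the last row, if $R_c=0$, use $R_2\le r(\theta)$ and $\theta\cdot c\le\E[N_0]$.) Hence each row has at most $2^{T(\rho-\delta)}$ false candidates.

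Condition on the states, the messages and the transmitted words. The $L$ bits predicted by a false candidate are then independent and fair, because each contains a bit of a false word and no input bit enters two of them. The candidate thus passes with probability $2^{-L}$. By the union bound, each row contributes at most
\[
\Pr[L<T(\rho-\delta/2)]+2^{-T\delta/2}
\]
to the error probability, and this tends to zero. Some fixed codebooks perform at least as well as the average. Now let $\delta\to0$.
\end{IEEEproof}

\section{Layered Erasure One-Sided IFC}\label{sec:ifc}

\subsection{Outer Bounds}

\begin{theorem}[{\cite[Theorem 2]{ASCP}}]\label{th:outer}
Every pair in the capacity region satisfies
\begin{equation}\label{eq:outer}
\begin{gathered}
R_1\le\E[N_{11}],\qquad R_2\le\E[N_{22}],\\
R_1+R_2\le M+D .
\end{gathered}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix a code of length $T$. Let $X_k$ and $Y_k$ now denote whole blocks, and let $S$ denote all the states. For a random sequence $N\in\{0,\ldots,q\}^T$ independent of $X_1$, put
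\[
h(N)=\tfrac1T H\big(X_1^{[N]}\mid N\big),
\]
with the truncation applied slot by slot. Suppose $(N,N')$ is independent of $X_1$. Given this pair, $X_1^{[N]}$ is determined by $X_1^{[N']}$ and $\sum_t(N(t)-N'(t))^+$ further bits. Therefore
\begin{equation}\label{eq:count}
h(N)-h(N')\le\frac1T\sum_{t=1}^T\E[(N(t)-N'(t))^+].
\end{equation}

Fano's inequality gives $R_k-\epsilon\le\frac1T I(X_k;Y_k\mid S)$, where $\epsilon\to0$ along a reliable sequence of codes. Given $S$, the block $Y_2$ is determined by $X_1^{[N_0]}$ and $\sum_tN_{22}(t)$ further bits. Also $H(Y_2\mid X_2,S)=Th(N_{21})$. Hence
\begin{equation}\label{eq:fano}
\begin{aligned}
R_1-\epsilon&\le h(N_{11}),\\
R_2-\epsilon&\le\E[N_{22}]+h(N_0)-h(N_{21}).
\end{aligned}
\end{equation}
By (\ref{eq:count}), $h(N_{11})\le\E[N_{11}]$ and $h(N_0)\le h(N_{21})$, which gives the individual bounds. By (\ref{eq:count}) again, $h(N_0)\le\E[N_0]$ and $h(N_{11})-h(N_{21})\le D$, which gives the sum bound.
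\end{IEEEproof}

\subsection{Tightness of the Outer Bounds}

It remains to compare (\ref{eq:inner}) with (\ref{eq:outer}).

\subsubsection{Strong and Ergodic Very Strong IFCs}
Here no level is private.

\begin{theorem}[{cf.\ \cite[Theorems 3--6]{ASCP}}]\label{th:strong}
Suppose that $N_{21}\ge N_{11}$ almost surely (strong), or that $M\ge\E[N_{11}+N_{22}]$ (ergodic very strong). Then (\ref{eq:outer}) is the capacity region, and the sum capacity is $\min(\E[N_{11}+N_{22}],M)$.
\end{theorem}

\begin{IEEEproof}
With $\theta=0$, the region (\ref{eq:inner}) is (\ref{eq:outer}) with $M$ in place of $M+D$. In the first case $D=0$. In the second, both sum constraints are redundant.
\end{IEEEproof}

Two special cases are stated separately in \cite{ASCP}. If $N_{21}\ge N_{11}+N_{22}$ almost surely (very strong), then $M\ge\E[N_{11}+N_{22}]$, so the capacity region is the rectangle $R_k\le\E[N_{kk}]$, $k=1,2$. If $N_{11}\le N_{21}\le N_{11}+N_{22}$ almost surely (strong but not very strong), then $M\le\E[N_{11}+N_{22}]$, so the sum capacity is $M$.

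\subsubsection{Weak and Mixed IFCs}
The probabilities that level $n$ of user 1 reaches only receiver 1, or only receiver 2, are
\begin{align*}
u_n&=\Pr[N_{21}<n\le N_{11}],\\
v_n&=\Pr[N_{11}<n\le N_{21}].
\end{align*}

\begin{theorem}[{cf.\ \cite[Theorems 7 and 9]{ASCP}}]\label{th:mixed}
Suppose that $N_{21}\le N_{11}+N_{22}$ almost surely and that $u_nv_n=0$ for every $n$. Then the sum capacity is $M+D$. These hypotheses hold in both of the following classes.

(a) Weak: $N_{21}\le N_{11}$ almost surely. In this class $M+D=\E[\max(N_{11},N_{11}+N_{22}-N_{21})]$.

(b) The mixed sub-class of \cite{ASCP}: $N_{21}\le N_{11}+N_{22}$ almost surely and $(\alpha_n-\beta_n)^+=\alpha_n$ for every $n$, where
\begin{align*}
\alpha_n&=\Pr[N_{21}<n\le N_{11}\ \text{or}\ \min(N_{11},N_0)\ge n],\\
\beta_n&=\Pr[N_{11}<n\le N_{21},\ N_0<n].
\end{align*}
\end{theorem}

\begin{IEEEproof}
Take $\theta_n=1$ if $v_n=0$, and $\theta_n=0$ otherwise. Since $a_n-b_n=u_n-v_n$ and $u_nv_n=0$, we have $\theta\cdot(a-b)=\sum_nu_n=D$. Thus $s(\theta)=M+D$. Take $R_2=r(\theta)$, which is nonnegative as a limit of $L/T$, and
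\begin{equation}\label{eq:corner}
R_1=s(\theta)-r(\theta)=\sum_n\big(\theta_na_n+(1-\theta_n)c_n\big).
\end{equation}
The first hypothesis says that $N_0\le N_{11}$ almost surely. Hence $c_n\le a_n$ and $0\le R_1\le\E[N_{11}]$. By Lemma \ref{lem:inner} this pair is in the capacity region, and it meets the sum bound in (\ref{eq:outer}).

In class (a), every $v_n$ is zero, and the formula follows from (\ref{eq:MD}). In class (b), each $n$ has $\alpha_n=0$ or $\beta_n=0$. Now $u_n\le\alpha_n$, and $v_n=\beta_n$ because $N_0\le N_{11}$. Hence $u_nv_n=0$.
\end{IEEEproof}

This completes the proof of the main result of \cite{ASCP}.

\begin{remark}
The general achievable sum rate of \cite[Theorem 8]{ASCP} also follows. By the identity in (\ref{eq:corner}), the pair $(\theta\cdot a,r(\theta))$ satisfies (\ref{eq:inner}) for every $\theta$. The best $\theta$ gives it the sum rate $\E[N_{22}]+\sum_n(a_n-b_n+c_n)^+$.
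\end{remark}

\begin{example}
Let $q=3$, and let $(N_{11},N_{21},N_{22})$ equal $(3,2,1)$ or $(0,1,1)$ with equal probability. This channel is not weak, strong or ergodic very strong. It is also outside class (b), since $\alpha_1=\beta_1=\frac12$. However, $u=(0,0,\frac12)$ and $v=(\frac12,0,0)$, so Theorem \ref{th:mixed} applies and the sum capacity is $2$.
\end{example}

\begin{example}
Let $q=4$, with equally likely states $(2,4,1)$ and $(2,1,1)$. A separate scheme is devised for this channel in \cite[Example 4]{ASCP}. Here $a_2=1$, $b_2=c_2=\frac12$ and $M=\frac52$. The choice $\theta=(0,1,0,0)$ gives $r(\theta)=1$ and $s(\theta)=3$. Lemma \ref{lem:inner} thus yields the pair $(2,1)$, which meets both individual bounds.
\end{example}

\section{Memoryless Fading: Capacity Region}\label{sec:iid}

For i.i.d.\ fading, the pentagons of Lemma \ref{lem:inner} fill the capacity region. The region below is that of Zhu and Guo \cite{ZG1,ZG2}; see also \cite[Eq.\ (4a)]{Zhu}. The proof does not need their independence assumption on the links. We keep their coupling of the states, but replace the Marton-type expansion by the concavity inequality (\ref{eq:concave}). That inequality comes from the chain-rule argument behind Shearer's lemma \cite{CGFS}, and is a layered relative of the entropy leakage lemma of \cite{VMAZ}.

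\begin{theorem}\label{th:region}
If the state triples are i.i.d.\ in time, the capacity region consists of the rate pairs with $R_1\le\E[N_{11}]$ and $\omega R_1+R_2\le g(\omega)$ for all $\omega\in[0,1]$, where
\[
g(\omega)=\E[N_{22}+\omega N_0]+\sum_n\big(\omega a_n+(1-\omega)c_n-b_n\big)^+ .
\]
\end{theorem}

\begin{IEEEproof}
\emph{Achievability.} Maximizing over each $\theta_n$ separately shows that
\[
g(\omega)=\max_{\theta\in[0,1]^q}\big[(1-\omega)r(\theta)+\omega s(\theta)\big].
\]
Let $K$ be the set of $(x,y)\in\mathbb{R}^2$ with $x\le r(\theta)$ and $y\le s(\theta)$ for some $\theta$. Since $r$ and $s$ are affine on a cube, $K$ is closed and convex. If $(R_2,R_1+R_2)\notin K$, a line strictly separates this point from $K$. Its normal is nonnegative because $K$ is closed downward, so we may scale it to $(1-\omega,\omega)$. This gives $\omega R_1+R_2>g(\omega)$. Every pair in the stated region therefore satisfies (\ref{eq:inner}) for some $\theta$.

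\emph{Converse.} Fix a code. The quantity $h(N)$ depends only on the law of $N$. Write it as $f(p)$ when $N$ is i.i.d.\ with $\Pr[N(t)\ge n]=p_n$. Realize all such sequences together as $N_p(t)=|\{n:U_t<p_n\}|$, where the $U_t$ are i.i.d.\ uniform on $[0,1]$ and independent of $X_1$. Then (\ref{eq:count}) becomes
\begin{equation}\label{eq:lip}
f(p)-f(p')\le\sum_n(p_n-p_n')^+ .
\end{equation}
We claim that, if $p\le p'$ entrywise and $m=(1-\omega)p+\omega p'$, then
\begin{equation}\label{eq:concave}
f(m)-f(p)\ge\omega\big(f(p')-f(p)\big).
\end{equation}
Put $W=(U,X_1^{[N_p]})$, and let $Z_t$ be slot $t$ of $X_1^{[N_{p'}]}$. For each fixed set $J$ of slots, the chain rule and the fact that conditioning reduces entropy give
\[
H\big((Z_t)_{t\in J}\mid W\big)\ge\sum_{t\in J}H(Z_t\mid Z_1,\ldots,Z_{t-1},W).
\]
Average over an independent random $J$ that contains each slot independently with probability $\omega$. The sequence equal to $N_{p'}$ on $J$ and to $N_p$ elsewhere has the law of $N_m$. Since $N_p\le N_{p'}$, the left side averages to $T(f(m)-f(p))$. The right side averages to $\omega H(Z_1,\ldots,Z_T\mid W)=\omega T(f(p')-f(p))$. This proves (\ref{eq:concave}).

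Now take $p=c$ and $p_n'=\max(a_n,c_n)$. By (\ref{eq:lip}), $f(a)\le f(p')$, so (\ref{eq:concave}) gives $\omega f(a)+(1-\omega)f(c)\le f(m)$. With (\ref{eq:fano}) and (\ref{eq:lip}), this yields
\begin{align*}
\omega R_1+R_2-2\epsilon
&\le\E[N_{22}]+\omega f(a)+f(c)-f(b)\\
&\le\E[N_{22}]+\omega f(c)+f(m)-f(b)\\
&\le\E[N_{22}+\omega N_0]+\sum_n(m_n-b_n)^+ .
\end{align*}
The last line equals $g(\omega)$. Indeed, the $n$th summands coincide if $a_n\ge c_n$, and both vanish if $a_n<c_n\le b_n$. The bound on $R_1$ is part of Theorem \ref{th:outer}.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:end}

The four classes of \cite{ASCP} correspond to two settings of one code. In the strong and ergodic very strong classes, no level is private. In the weak class and the mixed sub-class, a level is private when it never reaches receiver 2 without also reaching receiver 1. Independence over time enters only in the converse of Theorem \ref{th:region}. For other stationary ergodic fading that region is still achievable, but we have not shown it to be optimal in general.

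\end{document}
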